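# The Price of Universality in Sequential Changepoint Detection on Entangled Quantum Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax delay for detecting a shift $\epsilon$ in the mean of one of $n$ observables on $d$ qubits, when the measurement device does not know the observables and successive systems may be entangled. Let $B$ bound the squared Frobenius norms of the observables, let $\alpha$ be the false-alarm rate, and put $s=\log(n/\alpha)/\epsilon^2$ and $r=\min\{2^d,B/\epsilon^2\}$. Suppose that the source has $q$ qubits of memory and that the device can act coherently on $k$ consecutive systems. Over a wide range of $\alpha$, the optimal delay has order
$$
s+\min\Big\{\sqrt{rBs},\ (Bs)^{2/3}+\sqrt{qBs}\Big\}+Bs\,\min\Big\{1,\ \frac rk,\ \frac qk+\frac1{\sqrt k}\Big\},
$$
up to a squared logarithm multiplying $q$. The bounds match up to constants for arbitrarily entangled streams, and for every $q$ if $q$ denotes entanglement depth. The upper bound uses a collective measurement that supplies e-values for all observables at once. Its analysis rests on a new bound on the antisymmetry of matrix product states. The lower bound comes from the Pauli exclusion principle.

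## 1 Introduction

### 1.1 Motivation

Zecchin, Simeone and Ramdas [1] formulated changepoint detection with a *universal* measurement device. The device measures a stream of quantum systems without knowing which observables will be monitored, and detectors later process its classical record. Their protocol, eSCD, combines classical shadows [2] with e-detectors [3]. It controls false alarms even when the pre-change state drifts. Their efficiency analysis concerns the choice of bets for a fixed measurement, so it leaves open how much delay universality itself must cost.

For identical copies of a state, collective measurements improve polynomially on classical shadows [6–8]. A monitored source, however, need not produce identical or independent copies. An emitter with an internal quantum state generally entangles its successive outputs [15]. This raises two questions. Can a universal collective measurement control false alarms on such a stream? If so, how much of its advantage survives?

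We show that false alarms can be controlled under arbitrary entanglement, while the advantage depends on the memory of the source. When $q\le r$, coherence over $k\le q$ systems gains only a constant factor. Beyond that point the gain is about $k/(q+\sqrt k)$, until the dimension or the waiting time becomes the limit.

### 1.2 Related Work

The first-order delay as $\alpha\to0$ is known when the device knows the pre-change state [4, 5]. Our bounds concern a device that does not know the hypotheses, and they are uniform in the dimension.

For i.i.d. copies, collective shadows were developed in [6–8], with concentration bounds in [9] and lower bounds in [10]. The exponent $2/3$ comes from that literature, and the gain $\sqrt k$ comes from work on $k$-copy tomography [7, 11, 12]. The case $q=0$ of our theorem is a sequential counterpart of these rates. Our main contribution is the case $q>0$. Our measurement adapts the quasi-purification of Pelecanos, Spilecki, Tang and Wright [8]. As in [12], we pass from Fisher information to mutual information by a log-Sobolev inequality.

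Shadows for non-i.i.d. sources have been obtained from de Finetti reductions [13] and martingale arguments [14]. These shadow protocols measure one system at a time. Antisymmetric states are a familiar obstruction to de Finetti theorems [16]. Here they turn out to be least favorable, up to logarithms, among all sources with a given memory.

The bound $O(\sqrt N)$ on the height of a random Young diagram is classical for the Plancherel measure [17], and is known for i.i.d. states [8]. We extend it to entangled streams. One step uses positivity of odd-order fermionic marginals, an idea found in Christiansen's work on reduced density matrices [18].

### 1.3 Contributions

- **Universal collective e-values:** One measurement implements the product bets of all observables, on every input state (Proposition 1 and Theorem 1).
- **A height bound for sources with memory:** Schur sampling of $N$ outputs of a $q$-qubit source gives a diagram with $O(\sqrt N+q\log^2N)$ rows, in every dimension (Theorem 2).
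- **The minimax delay:** The resulting detector attains the rate in the abstract, and no universal device does better (Theorem 3).

Section 2 defines the problem, and Section 3 presents the protocol and its guarantees. Section 4 evaluates the main regimes, and Section 5 concludes. Proofs are in the appendices.

## 2 Problem Definition

Write $D=2^d$. The observables $O_1,\dots,O_n$ are Hermitian, with $\|O_i\|_\infty\le1$ and $\operatorname{Tr}O_i^2\le B$, where $1\le B\le D$. We assume $0<\epsilon\le1/32$ and $0<\alpha\le1/e$, and set
$$
\gamma=\log(n/\alpha),\qquad s=\gamma/\epsilon^2,\qquad r=\min\{D,B/\epsilon^2\}.
$$
Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

*1) Changepoint Model:* A stream is a consistent family of joint states of systems $t=1,2,\dots$. It has *memory $q$* if it is emitted sequentially by a source that retains at most $q$ qubits between emissions. The source may have unlimited classical memory and time-dependent dynamics. The value $q=\infty$ imposes no restriction. Alternatively, a stream has *depth $q\ge1$* if each finite marginal is a mixture of states that factor over groups of at most $q$ systems.

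The pre-change class $\mathcal S_0$ contains the streams of memory $q$ for which
$$
\Big\langle\bigotimes_{t\in S}(I+O_i)\Big\rangle\le1\qquad\text{for all }i\text{ and all finite }S.\tag{1}
$$
The post-change class $\mathcal S_1$ contains those for which some $i$ satisfies
$$
\Big\langle\bigotimes_{t\in S}(I-O_i)\Big\rangle\le(1-\epsilon)^{|S|}\qquad\text{for all finite }S.\tag{2}
$$
These are the moment conditions used in Chernoff bounds for dependent variables [19]. For a product stream they say that $\operatorname{Tr}\rho^tO_i\le0$, respectively $\operatorname{Tr}\rho^tO_i\ge\epsilon$, at every time. This is the model of [1], with drift and a margin.

By induction on $S$, (1) and (2) also hold whenever the corresponding mean constraints hold conditionally on every outcome of every measurement of earlier systems. We call such streams *conditionally constrained*.

Before an unknown time $\nu\ge1$, the systems come from $\omega_0\in\mathcal S_0$. From time $\nu$ on, they come from an independent stream $\omega_1\in\mathcal S_1$.

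*2) Universal Measurement Device:* At time $t$, the device applies an instrument to the new system and its quantum memory. It appends the outcome to its record $H^{t-1}$ to form $H^t$. The instrument may depend on the record and on the numerical parameters, but not on the observables. The device has *coherence time $k$* if it discards its quantum memory at predetermined times at most $k$ steps apart. The devices of [1] have $k=1$, and $k=\infty$ allows all quantum strategies.

*3) Detection:* The detector knows the observables and raises an alarm at a stopping time $T$ of the record.

*4) Performance Measures:* We require
$$
\mathbb P_{\omega_0}[T\le t]\le\alpha t\qquad\text{for all }t\text{ and all }\omega_0\in\mathcal S_0.\tag{3}
$$
This implies an average run length (ARL) of at least $1/(2\alpha)$. Unlike an ARL constraint alone, it excludes procedures that nearly always raise an immediate alarm. Every e-detector with threshold $1/\alpha$ satisfies (3) under its null, by stopping it at $\min\{T,t\}$.

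The delay is Lorden's,
$$
\tau=\sup_{\omega_0,\omega_1,\nu}\operatorname{ess\,sup}\ \mathbb E\big[[T-\nu+1]_+\,\big|\,H^{\nu-1}\big].
$$
The minimax delay $\tau^*(q,k)$ is the infimum over devices, of the supremum over observable lists, of the infimum of $\tau$ over detectors satisfying (3).

## 3 Universal Changepoint Detection via Collective E-Values

### 3.1 Measurement Policy Based on Schur Sampling

For a Young diagram $\mu$, let $\mu'$ be its transpose and let $\ell(\mu)$ be its *height*, the number of rows. Let $(\pi_\mu,V_\mu)$ be the corresponding irreducible polynomial representation of $GL(D)$, and let $V^{(h)}_\mu$ be that of $GL(h)$. We use three standard groups of facts [20].

- **(F1)** The space $(\mathbb C^D)^{\otimes j}$ decomposes as $\bigoplus_\mu V_\mu\otimes S_\mu$, and $A^{\otimes j}$ acts as $\pi_\mu(A)\otimes I$. The sum of all transpositions acts as the scalar $(\|\mu\|_2^2-\|\mu'\|_2^2)/2$. Every weight of $V_\mu$ has Euclidean norm at most $\|\mu\|_2$.
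- **(F2)** If the columns of $\mu$ are divided between two diagrams $\mu^+$ and $\mu^-$, there is an intertwining isometry $V_\mu\to V_{\mu^+}\otimes V_{\mu^-}$. If $V_\zeta$ occurs in $V_\mu\otimes V_{\tilde\mu}$, then $\max\{\ell(\mu),\ell(\tilde\mu)\}\le\ell(\zeta)\le\ell(\mu)+\ell(\tilde\mu)$.
- **(F3)** The bosonic and fermionic Fock spaces decompose as
$$
\operatorname{Sym}(\mathbb C^D\otimes\mathbb C^h)=\bigoplus_\mu V_\mu\otimes V^{(h)}_\mu,\qquad \Lambda(\mathbb C^D\otimes\mathbb C^h)=\bigoplus_\mu V_\mu\otimes V^{(h)}_{\mu'}.
$$

Fix a block length $j\le k$ and put $\bar r=256B/\epsilon^2$. The device treats each block of $j$ consecutive systems as follows.

1. It measures $\mu$ and discards $S_\mu$.
2. It applies the isometry in (F2), with $\mu^+$ consisting of the columns taller than $\bar r$, and discards $V_{\mu^+}$. It sets $h=\ell(\mu^-)$.
3. It appends the maximally mixed state of $V^{(h)}_{\mu^-}$, obtaining a state of $Dh$ bosonic modes by (F3).
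4. It measures these modes with the coherent-state POVM $\pi^{-Dh}|G\rangle\langle G|\,dG$, and reports $h$ and $G\in\mathbb C^{D\times h}$.

### 3.2 Detection: E-Values from the Measurement Record

For a positive definite matrix $A$, the detector can compute
$$
E(A)=\det(A)^{-h}\exp\operatorname{Tr}\big[G^\dagger(I-A^{-1})G\big],
$$
with $E(A)=1$ when $h=0$. Let $\widehat E(A)$ be the operator such that $\mathbb E[E(A)]=\operatorname{Tr}[\omega\widehat E(A)]$ for every block state $\omega$.

**Proposition 1.** *For every $A>0$, with $\beta=j\|\log A\|_F/\sqrt{\bar r}$,*
$$
e^{-\beta}A^{\otimes j}\le\widehat E(A)\le e^{\beta}A^{\otimes j}.
$$
*If $\bar r\ge\min\{D,j\}$, then $\widehat E(A)=A^{\otimes j}$.*

For $A=I+\lambda O_i$, the operator $A^{\otimes j}$ represents the capital of a bettor who measures $O_i$ on every system. The universal record thus reproduces the expected capital of all such bettors, up to the factor $e^{\pm\beta}$.

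### 3.3 Detection: Betting-Based Decision Rule

For $0<\lambda\le\epsilon/16$, define the increment of a block by
$$
L_i(\lambda)=e^{-\lambda\epsilon j/8}E(I+\lambda O_i).
$$
Given a tuning parameter $h_*\ge1$, set
$$
\lambda_0=\frac{\epsilon}{16(1+Bh_*/j)},\qquad w_0=\Big\lceil\frac{8(\gamma+1)}{\lambda_0\epsilon j}\Big\rceil,\qquad \lambda_u=2^{-u}\lambda_0,\qquad w_u=4^uw_0 .
$$
The detector stops at the first block end at which, for some $i$ and some integer $u\ge0$, the product of $L_i(\lambda_u)$ over the last $w_u$ blocks is at least $2^{u+1}n/\alpha$. Only complete windows are considered.

### 3.4 Theoretical Guarantees

#### 3.4.1 False-Alarm Control

**Theorem 1 (False-Alarm Control).** *For every $j$ and $h_*$, this procedure satisfies (3) on every stream obeying (1), whatever its entanglement.*

#### 3.4.2 Efficiency

The growth of the increments depends on $h\le\ell(\mu)$. A fully antisymmetric block has $\ell(\mu)=j$. The next theorem shows that a source needs memory to create tall diagrams.

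**Theorem 2 (Height Bound).** *Measure $\mu$ on $N$ consecutive systems of a stream of memory $q$. In every dimension $D$,*
$$
\big(\mathbb E\,\ell(\mu)^4\big)^{1/4}\le C\big(\sqrt N+q\log^2(2N)\big).
$$
*For a stream of depth $q$, the bound is $C(\sqrt N+q)$.*

#### 3.4.3 Minimax Optimality

Define
$$
h_q(j)=\min\{j,\ r,\ q+\sqrt j\},\qquad R(q,k)=s+\min_{1\le j\le k}\Big\{j+\frac{Bs\,h_q(j)}{j}\Big\},\tag{4}
$$
where $j$ ranges over integers.

**Theorem 3 (Minimax Delay).**

*(a) With suitable $j$ and $h_*$, the procedure above shows that*
$$
\tau^*(q,k)\le C\,R\big(q\log^2(Bs),\,k\big).
$$

*(b) If $\alpha\le(\epsilon/B)^8$ and $\gamma\le B^2/768$, then*
$$
\tau^*(q,k)\ge c\,R(q,k).
$$
*If also $B\le\epsilon^2D$, this holds even when all streams are conditionally constrained.*

*(c) If the classes are defined by depth $q$ instead of memory $q$, then $\tau^*(q,k)\asymp R(q,k)$ for $\alpha$ and $\gamma$ as in (b).*

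## 4 Consequences

The function $h_q(j)/j$ is nonincreasing, and $r\le Bs$. Minimizing in (4) therefore gives
$$
R(q,\infty)\asymp s+\min\Big\{\sqrt{rBs},\ (Bs)^{2/3}+\sqrt{qBs}\Big\},\qquad R(q,k)\asymp R(q,\infty)+\frac{Bs\,h_q(k)}k .
$$
This is the formula in the abstract. The optimality statements below refer to the range of Theorem 3(b).

### 4.1 Arbitrary Bounded Observables

Take $B=D$. A device that is told a single observable can measure it directly and bet as in [1], with delay $O(s)$. Universal devices have the following optimal delays.

| Source | $k=1$ | $k=\infty$ |
|---|---|---|
| Classical memory only | $Ds$ | $s+(Ds)^{2/3}$ |
| Depth $q\le D$ | $Ds$ | $s+(Ds)^{2/3}+\sqrt{qDs}$ |
| Arbitrarily entangled | $Ds$ | $s+D\sqrt s$ |

For memory $q$, the middle row holds up to a factor $\log(Ds)$ in its last term. A source therefore needs about $(Ds)^{1/3}$ qubits of memory before it can slow down the best universal device. This number is exponential in $d$.

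### 4.2 Source Memory versus Device Coherence

If $k\le\min\{q,r\}$, then $\tau^*(q,k)\asymp Bs$. The rate of single-copy shadows is then optimal, even among adaptive $k$-copy measurements. If instead $k\ge q^2$, the source memory changes the last term of the rate by at most a constant factor.

### 4.3 Arbitrary Entanglement in Large Dimension

If $D\ge B/\epsilon^2$, then
$$
\tau^*(\infty,\infty)\asymp\frac{B\sqrt{\log(n/\alpha)}}{\epsilon^2},\qquad \tau^*(\infty,1)\asymp\frac{B\log(n/\alpha)}{\epsilon^2}.
$$
Entanglement removes the entire collective advantage in $B$ and $\epsilon$. A quadratic advantage in $\log(n/\alpha)$ remains.

## 5 Conclusion

The cost of universal monitoring is governed by how antisymmetric the source can make its outputs. Theorem 2 limits that antisymmetry in terms of memory, and packets of fermions nearly attain the limit.

The result has three limitations. For sources described by memory, a logarithmic gap remains. The converse uses drifting pre-change streams and criterion (3), so it makes no claim about a fixed pre-change state under an ARL constraint alone. Finally, we have not optimized constants or circuit size. A natural next problem is to restrict the device by its number of memory qubits instead of its coherence time.

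## Appendix A: Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* For one bosonic mode and $a>0$, integration in polar coordinates gives
$$
\int a^{-1}e^{(1-1/a)|z|^2}\,|z\rangle\langle z|\,\frac{d^2z}{\pi}=\sum_{m\ge0}a^m|m\rangle\langle m| .
$$
Apply this to each mode in an eigenbasis of $A\otimes I_h$. The integral of $E(A)$ against the coherent-state POVM is then the second quantization of $A\otimes I_h$. By (F3), it acts as $\pi_{\mu^-}(A)\otimes I$ on the space used by the device.

Let $\iota$ be the isometry in step 2. On the $\mu$-component of the block,
$$
\widehat E(A)=\iota^\dagger\big(I\otimes\pi_{\mu^-}(A)\big)\iota\otimes I,\qquad A^{\otimes j}=\iota^\dagger\big(\pi_{\mu^+}(A)\otimes\pi_{\mu^-}(A)\big)\iota\otimes I .
$$
The diagram $\mu^+$ has at most $j/\bar r$ columns, so $\|\mu^+\|_2^2\le j^2/\bar r$. The weight bound in (F1) gives $e^{-\beta}I\le\pi_{\mu^+}(A)\le e^\beta I$, which proves the inequalities. If $\bar r\ge\min\{D,j\}$, then $\mu^+$ is empty. ∎

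*Proof of Theorem 1.* For $A=I+\lambda O_i$ we have $\|\log A\|_F\le2\lambda\sqrt B$, so $\beta\le\lambda\epsilon j/8$. Blocks are measured separately. Hence, for any set of blocks covering the times $S$,
$$
\mathbb E\prod L_i(\lambda)\le\Big\langle\bigotimes_{t\in S}\big((1-\lambda)I+\lambda(I+O_i)\big)\Big\rangle\le1,
$$
where we expanded the product and used (1). By Markov's inequality, the alarm condition holds at a given block end with probability at most $\sum_{i,u}2^{-u-1}\alpha/n=\alpha$. A union bound gives (3). ∎

## Appendix B: Proof of Theorem 2

On any polynomial representation, let $\hat\ell$ be the operator equal to $\ell(\mu)$ on the $\mu$-isotypic component. Intertwining isometries preserve its distribution. On a tensor product, the operators $\hat\ell_1$, $\hat\ell_2$ and $\hat\ell_{12}$ commute, and (F2) gives
$$
\max\{\hat\ell_1,\hat\ell_2\}\le\hat\ell_{12}\le\hat\ell_1+\hat\ell_2.\tag{5}
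$$
We first show that, for product states, $\hat\ell_{12}$ rarely exceeds a common bound on $\hat\ell_1$ and $\hat\ell_2$ by much.

**Lemma 1 (Two columns).** *Let $a\le b\le h$ with $h\ge1$, and let $\kappa$ be an odd positive integer. In any product state $\sigma\otimes\tilde\sigma$ on $\Lambda^a\mathbb C^D\otimes\Lambda^b\mathbb C^D$,*
$$
\mathbb P\big[\hat\ell\ge h+\sqrt{27\kappa h}\big]\le e^{-\kappa}.
$$

*Proof.* If $\kappa>a$, then $\hat\ell\le h+a\le h+\sqrt{\kappa h}$ and the event is empty. Assume $\kappa\le a$.

Let $S_1,S_2$ be the two sets of particles, and let $P$ be the product of their antisymmetrizers. The operator
$$
\Theta=-\sum_{x\in S_1,\,y\in S_2}(x\,y)
$$
commutes with $P$. By Pieri's rule, the diagrams in the range of $P$ have column heights $(b+v,a-v)$ with $0\le v\le a$. By (F1), the corresponding eigenvalue of $\Theta$ is
$$
v(b-a+v+1)-a\ \ge\ v^2-h.\tag{6}
$$

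For a permutation $\pi$, the operator $\operatorname{sgn}(\pi)P\pi P$ depends only on $i=|\pi(S_1)\cap S_2|$. Call it $\Omega_i$. Counting the transpositions that lower, preserve and raise $i$ gives
$$
\Theta\Omega_i=i^2\Omega_{i-1}+i(a+b-2i)\Omega_i+(a-i)(b-i)\Omega_{i+1}.
$$
Consequently $\Omega_\kappa$ is a positive multiple of $\chi(\Theta)P$. Here $\chi$ is the monic characteristic polynomial of the $\kappa\times\kappa$ symmetric tridiagonal matrix with diagonal entries $i(a+b-2i)$ and off-diagonal entries $(i+1)\sqrt{(a-i)(b-i)}$, indexed from $i=0$. Its roots lie in $[-z,z]$, where $z=4\kappa h$.

Choose $\pi$ to be a product of $\kappa$ disjoint swaps between $S_1$ and $S_2$. Since $\kappa$ is odd,
$$
\langle\Omega_\kappa\rangle=-\operatorname{Tr}\big(\sigma_{[\kappa]}\tilde\sigma_{[\kappa]}\big)\le0,
$$
where the subscript denotes the $\kappa$-particle marginal. Thus $\mathbb E\chi(\Theta)\le0$.

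We have $\Theta\ge-z$ by (6). Also $\chi(x)\ge-(2z)^\kappa$ on $[-z,z]$, and $\chi(x)\ge(x-z)^\kappa$ for $x>z$. It follows that $\mathbb E[\Theta-z]_+^\kappa\le(2z)^\kappa$. On the event in the statement, $v^2\ge27\kappa h$, so $\Theta-z\ge22\kappa h\ge2ez$. Markov's inequality completes the proof. ∎

**Lemma 2 (Merging).** *Split $N$ systems into two parts, and let $h\ge\sqrt N$ and $p\ge1$. In any product state across this split that is supported on $\hat\ell_1\le h$ and $\hat\ell_2\le h$,*
$$
\mathbb P\Big[\hat\ell_{12}>h\Big(1+14\sqrt{p/h}+14\big(\sqrt N/h\big)^{1/4}\Big)\Big]\le e^{-p}.
$$

*Proof.* The operator $\hat\ell_{12}$ is block diagonal in the diagram of each part and acts trivially on their multiplicity spaces. We may therefore assume that each part is a single irreducible representation.

Put $f=\lceil\sqrt N\rceil$. By (F2), embed each part into the tensor product of its first $f$ columns and a remainder. The heights of the two remainders sum to at most $N/f\le\sqrt N$. By (5),
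$$
\hat\ell_{12}\le\hat\ell_\circ+\sqrt N,\tag{7}
$$
where $\hat\ell_\circ$ is the joint height of the $2f$ separated columns. These columns are in a product state on
$$
\Lambda(\mathbb C^D\otimes\mathbb C^f)\otimes\Lambda(\mathbb C^D\otimes\mathbb C^f)\cong\Lambda(\mathbb C^D\otimes\mathbb C^{2f}).
$$
Again by (5), each factor has height at most $h$, and $\hat\ell_\circ\le2h$.

For a unit vector $v\in\mathbb C^{2f}$, let $\mathcal N_v$ count the fermions in $\mathbb C^D\otimes v$. In the decomposition (F3), it acts on $V^{(2f)}_{\zeta'}$, with largest eigenvalue $\zeta'_1=\ell(\zeta)$. The corresponding eigenspace is the irreducible representation of $GL(2f-1)$ with highest weight $(\zeta'_2,\dots,\zeta'_{2f})$. By Weyl's dimension formula, its relative dimension is
$$
\prod_{i=2}^{2f}\frac{i-1}{\zeta'_1-\zeta'_i+i-1}\ \ge\ \binom{\ell(\zeta)+2f-1}{2f-1}^{-1}\ \ge\ e^{-4\sqrt{hf}}
$$
when $\ell(\zeta)\le2h$. The last step uses $\binom{x+y}{y}=\sum_i\binom xi\binom yi\le e^{2\sqrt{xy}}$. Averaging over uniform $v$ and applying Schur's lemma gives
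$$
\mathbb P[\hat\ell_\circ\ge y]\le e^{4\sqrt{hf}}\sup_v\mathbb P[\mathcal N_v\ge y].\tag{8}
$$

Fix $v$. Rotate the two copies of $\mathbb C^f$ separately, so that $v$ lies in the span of the last basis vector of the first copy and the first basis vector of the second. This preserves the product structure and both heights. Now $\mathcal N_v$ acts only on two adjacent factors $\Lambda(\mathbb C^D)$. It commutes with their joint height and is bounded by it, by (F3).

These two factors are in a product state, and each contains at most $h$ particles by (5). Their particle numbers commute with their joint height, so we may condition on them and apply Lemma 1. This gives $\mathbb P[\mathcal N_v\ge h+\sqrt{27\kappa h}]\le e^{-\kappa}$ for odd $\kappa$.

Let $\kappa$ be the least odd integer that is at least $p+4\sqrt{hf}$. Since $f\le2\sqrt N$,
$$
\sqrt{27\kappa h}\le9\sqrt{ph}+13h(\sqrt N/h)^{1/4}.
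$$
Combine this with (7), (8) and $\sqrt N\le h(\sqrt N/h)^{1/4}$. ∎

*Proof of Theorem 2.* Assume $N\ge2$. Halve the time interval recursively until single systems remain. Each child has at most $2/3$ of the systems of its parent, so the tree has depth at most $K=\lceil\log_{3/2}N\rceil$. The height operators of all its nodes commute.

Put $p=q+5\log N$ and $y_K=\sqrt N+pK^2$, and define
$$
y_i=y_{i+1}\big(1+14/K+14(2/3)^{i/8}\big),\qquad 0\le i<K.
$$
Then $y_0\le Cy_K$. For an internal node at depth $i$, let $Q$ project onto the event that its height exceeds $y_i$ while both children have height at most $y_{i+1}$. Lemma 2 gives $\|Q\psi\|^2\le e^{-p}$ for every unit vector $\psi$ that is a product across the two children.

The source carries only $q$ qubits across this cut. The state of the node is therefore a mixture of vectors of Schmidt rank at most $2^q$. The Schmidt coefficients of such a vector sum to at most $2^{q/2}$, so the triangle inequality gives $\langle Q\rangle\le2^qe^{-p}\le N^{-5}$.

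If the root has height above $y_0$, this event occurs at some node. There are fewer than $N$ internal nodes, so $\mathbb P[\hat\ell>y_0]\le N^{-4}$. Since $\hat\ell\le N$, we get $\mathbb E\hat\ell^4\le y_0^4+1$. The claim follows from $\log^3N\le C\sqrt N$.

For depth $q$, treat each component of the mixture separately, and order its groups consecutively. Split every node with more than $3q$ systems at the group boundary nearest its middle. Each child again has at most $2/3$ of its parent, and now the state is a product across every split. The same argument applies with $p=5\log N$ and $y_K=3q+\sqrt N+pK^2$. ∎

## Appendix C: Proof of the Upper Bounds in Theorem 3

Put $\tilde q=q\log^2(Bs)$ for memory $q$, and $\tilde q=q$ for depth $q$. Choose $j$ to attain $R(\tilde q,k)$. Comparison with $j=1$ shows that $j\le1+Bs$. We always have $h\le\min\{j,D,\bar r\}$. By Theorem 2, we can therefore choose $h_*=Ch_{\tilde q}(j)$ so that $\mathbb Eh^4\le h_*^4$ in every post-change block.

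Let $O=O_i$ satisfy (2). For $\lambda\le\epsilon/16$, put
$$
A=I+\lambda O,\qquad A'=(I+\lambda O)(I+2\lambda O)^{-1}.
$$
Then $I-A'^{-1}=A^{-1}-I$, so $E(A)^{-1}=\det(AA')^hE(A')$. Scalar estimates on the eigenvalues give
$$
\det(AA')\le e^{2\lambda^2B},\qquad\|\log A'\|_F\le2\lambda\sqrt B,\qquad A'\le(1-\lambda+4\lambda^2)I+\lambda(I-O).
$$

Consider the first $w$ complete post-change blocks. Their outcomes are independent of $H^{\nu-1}$. Let $\Sigma$ be the sum of their values of $h$. Proposition 1 and (2) give
$$
\mathbb E\Big[e^{-2\lambda^2B\Sigma}\prod L_i(\lambda)^{-1}\Big]\le e^{\lambda\epsilon wj/4}\,(1-\lambda\epsilon+4\lambda^2)^{wj}\le e^{-\lambda\epsilon wj/2}.
$$
Hence, except with probability $e^{-\lambda\epsilon wj/4}$,
$$
\log\prod L_i(\lambda)\ge\lambda\epsilon wj/4-2\lambda^2B\Sigma.\tag{9}
$$

Take $\lambda=\lambda_u$ and $w=w_u$. By Minkowski's and Markov's inequalities, $\Sigma\le2^uh_*w_u$ except with probability $16^{-u}$. On that event, the right side of (9) is at least
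$$
\lambda_u\epsilon w_uj/8\ge2^u(\gamma+1)\ge\log(2^{u+1}n/\alpha).
$$
So the probability of no alarm within these $w_u$ blocks is at most $16^{-u}+e^{-2^{u+1}}\le2\cdot16^{-u}$. Allowing for the block that contains the change,
$$
\tau\le j+jw_0+\sum_{u\ge0}2\cdot16^{-u}\,jw_{u+1}\le j+12jw_0\le C\Big(j+s+\frac{Bsh_*}j\Big)\le CR(\tilde q,k).\qquad∎
$$

## Appendix D: Proof of the Lower Bounds in Theorem 3

Fix a device, and suppose that every observable list admits a detector with delay at most $\tau$. Necessarily $\tau\ge1$. Put $w=\lceil2\tau\rceil$ and $j=\min\{k,w\}$. Since $R(q,k)\le3Bs$, we may assume $w\le Bs$. The hypotheses then give $w\le\alpha^{-1/2}/32$. They also give $\gamma>27$, hence $B\ge144$, and hence $\gamma\ge8\log(32B)>64$.

We use two results for Haar measure on $U(\Delta)$ with the Frobenius metric [22]. First, smooth functions satisfy
$$
\operatorname{Ent}(\psi^2)\le\frac{12}\Delta\,\mathbb E\|\nabla\psi\|^2,\tag{10}
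$$
where $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Second, an $a$-Lipschitz function exceeds its mean by $x$ with probability at most $\exp(-\Delta x^2/(12a^2))$.

### D.1 The Streams

Let $\Delta$ be a power of two with
$$
B\le\Delta\le\min\{D,\ B/(256\epsilon^2)\}.\tag{11}
$$
The smallest such value is below $2B$, and the largest is at least $r/512$. Work in a fixed subspace $\mathbb C^\Delta$, extending operators by zero. Let $Z$ be traceless with eigenvalues $\pm1$. For $U\in U(\Delta)$, put
$$
Z_U=UZU^\dagger,\qquad \eta=\tfrac12\sqrt{B/\Delta},\qquad\theta=4\epsilon/\eta\le\tfrac12,\qquad O_U=\eta\big(Z_U-\tfrac\theta4I_\Delta\big).
$$
Then $\|O_U\|_\infty\le1$ and $\operatorname{Tr}O_U^2\le B$.

A *$U$-packet* of size $m\le\Delta/2$ is the state $\varphi_U\propto W_U^{\otimes m}P_m$, where $W_U=I_\Delta+\theta Z_U$ and $P_m$ is the antisymmetrizer. It is a mixture of Slater determinants. A source can emit it using $m$ qubits, by choosing the orbitals classically and storing the set of orbitals not yet emitted. For $m=1$, no quantum memory is needed. We need two properties of packets.

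*The one-particle marginal is $(I_\Delta+\bar\theta Z_U)/\Delta$, with $\theta/2\le\bar\theta\le\theta$.* Pick one orbital in each eigenspace of $Z_U$, with occupation probabilities $p_+$ and $p_-$. Let $p_2$ be the probability that both are occupied. Then
$$
p_++p_-=2m/\Delta,\qquad p_+-p_-=\theta(p_++p_--2p_2).
$$
Of the $\Delta^2/4$ such pairs, at most $m^2/4$ are occupied, so $p_2\le m^2/\Delta^2$. Thus $\bar\theta=(p_+-p_-)/(p_++p_-)$ lies in $[\theta(1-m/\Delta),\theta]$.

*For every $A\ge0$ and $i\le m$,*
$$
\langle A^{\otimes i}\rangle_{\varphi_U}\le\langle A\rangle_{\varphi_U}^{\,i}.\tag{12}
$$
Let $e_m(X)$ be the $m$th elementary symmetric function of the eigenvalues of $X$. It is a derivative of the determinant in the direction $I$. By Gårding's theory [21], $e_m(W+xX)$ therefore has only real roots whenever $W>0$ and $X$ is Hermitian. Hence
$$
\big\langle(I+xA)^{\otimes m}\big\rangle=\frac{e_m(W_U+x\sqrt{W_U}A\sqrt{W_U})}{e_m(W_U)}=\prod_{l=1}^m(1+xa_l)
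$$
with real $a_l$. The coefficients are nonnegative, so $a_l\ge0$. Maclaurin's inequality now gives (12).

It follows that any product of $U$-packets satisfies (2) for $O_U$, because its one-particle means are at least $\eta\theta/4=\epsilon$. Similarly, a product of packets satisfies (1) for $O_U$ if each packet's unitary $U'$ obeys $\operatorname{Tr}(Z_UZ_{U'})\le\Delta/4$.

Fix $m\le\min\{\max(q,1),\Delta/2\}$. Divide time into *windows* of length $w$. Cut the windows into *segments* at the times when the device discards its memory. A segment has length $N\le j$. Fill it with $\lceil N/m\rceil$ independent packets of size at most $m$, using one unitary throughout each window.

### D.2 The Information in One Window

Let a window use a Haar unitary $U$, independent of the past. Let $Y$ be its outcomes and $H$ the earlier record. We bound $\mathcal I=I(U;Y\mid H)$.

Given the record so far, the outcomes of a segment come from a POVM $\{\Pi_x\}$ on that segment which does not depend on $U$. Indeed, any quantum memory present at the start of the segment predates the window. Let $\Phi$ be the state of the segment, and define
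$$
\phi_x=\sqrt\Phi\,\Pi_x\sqrt\Phi\,/\operatorname{Tr}(\Pi_x\Phi).
$$
For continuous outcomes, $\Pi_x$ denotes a density. Let $\Gamma_x$ be the sum of the $N$ one-particle marginals of $\phi_x$. Since $\mathbb E\phi_x=\Phi$, the matrix $\bar\Gamma=\mathbb E\Gamma_x$ commutes with $Z_U$.

Write $J(X)=\sum_tX^{(t)}$, and let $\{F_a\}$ be an orthonormal basis of Hermitian matrices. The derivative of $\Phi$ along $U\mapsto e^{\mathrm izF_a}U$ is $\sqrt\Phi\,J(F_a')\sqrt\Phi$, where
$$
F_a'=\mathrm i\theta(1-\theta^2)^{-1/2}[F_a,Z_U].
$$
The score in this direction is $\operatorname{Tr}(F_a'\Gamma_x)$. The trace of the Fisher information matrix is therefore
$$
\frac{\theta^2}{1-\theta^2}\,\mathbb E\big\|[Z_U,\Gamma_x]\big\|_F^2\le\frac{16}3\theta^2\,\mathcal V,\qquad\mathcal V=\mathbb E\|\Gamma_x-\bar\Gamma\|_F^2 .
$$
There are three bounds on $\mathcal V$.

(i) *For every $m$, $\mathcal V\le N\lceil N/m\rceil$.* The state $\phi_x$ is antisymmetric on each packet. By the Pauli principle, each packet contributes at most $I$ to $\Gamma_x$. Thus $0\le\Gamma_x\le\lceil N/m\rceil I$, while $\operatorname{Tr}\Gamma_x=N$.

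(ii) *For $m=1$, $\mathcal V\le N\Delta$.* Here $\Phi=\rho^{\otimes N}$, and
$$
\mathcal V\le\sum_a\operatorname{Var}_\Phi J(F_a)\le N\sum_a\operatorname{Tr}(\rho F_a^2)=N\Delta.
$$

(iii) *For $m=1$, $\mathcal V\le CN^{3/2}$.* This estimate follows [11]. By (F1), $2J(X)-\|X\|_F^2\le\|\mu\|_2^2$ on the $\mu$-component. Take $X=\Gamma_x$, evaluate in $\phi_x$, and average. The transposition identity in (F1) then gives
$$
\mathbb E\|\Gamma_x\|_F^2\le\mathbb E\|\mu\|_2^2=N(N-1)\operatorname{Tr}\rho^2+\mathbb E\|\mu'\|_2^2\le\|\bar\Gamma\|_F^2+N\,\mathbb E\ell(\mu).
$$
Apply Theorem 2 with $q=0$.

Let $g$ be an upper bound on $\mathcal V/N$ over all segments. By the chain rule, the Fisher information of $Y$ given $H$ has trace at most $16\theta^2wg/3$. Write $p_U(y\mid H)$ for the conditional density of $Y$. Its support does not depend on $U$, since the support of $\Phi$ does not. Apply (10) to $U\mapsto\sqrt{p_U(y\mid H)}$ and integrate over $y$ and $H$. This yields
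$$
\mathcal I\le\frac3\Delta\cdot\frac{16}3\theta^2wg=\frac{1024\,\epsilon^2wg}{B}.\tag{13}
$$

### D.3 The Information Needed for an Alarm

We adapt Lai's change-of-measure argument [23] to a random observable list. Put $M=\lceil\alpha^{-1/2}\rceil$, so that $\alpha Mw\le1/16$. Draw independent Haar unitaries $U_1,\dots,U_n,U_1',\dots,U_M'$, and give the detector the list $O_{U_1},\dots,O_{U_n}$. Let $\mathbb Q$ be the law under which window $l$ uses $U_l'$. Under $\mathbb Q$, the record is independent of the list.

Let $\mathcal G$ be the event that $\operatorname{Tr}(Z_{U_i}Z_{U_l'})\le\Delta/4$ for all $i$ and $l$. This trace has mean zero and is $2\sqrt\Delta$-Lipschitz in $U'_l$, so
$$
\mathbb Q[\mathcal G^c]\le nMe^{-\Delta^2/768}\le\alpha M\le1/16.
$$
On $\mathcal G$, the first $M$ windows, followed by copies of $I_\Delta/\Delta$, form a stream in $\mathcal S_0$. By (3), $\mathbb Q[\mathcal G,\ T>Mw]\ge7/8$. Hence some $l\le M$ satisfies
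$$
\mathbb Q[\mathcal A]\le\frac1{8M},\qquad\mathcal A=\{(l-1)w<T\le lw\}.
$$

Define $\mathbb P$ by using $U_{i^*}$ from window $l$ on, with $i^*$ uniform on $\{1,\dots,n\}$. On $\mathcal G$, this is a valid change at $\nu=(l-1)w+1$. Since $w\ge2\tau$, Markov's inequality gives $\mathbb P[\mathcal A]\ge7/16$.

Let $H$ be the record before window $l$, let $Y$ be the outcomes in it, and put
$$
\xi_i=p_{U_i}(Y\mid H)\big/\mathbb E_U\,p_U(Y\mid H).
$$
Under $\mathbb Q$ and given $(H,Y)$, the $\xi_i$ are independent with mean one. Under $\mathbb P$, we have $\mathbb E\log\xi_{i^*}=\mathcal I$. The negative part of $\log\xi_{i^*}$ has mean at most $\mathbb E[1/\xi_{i^*}]\le1$. With $z=16(\mathcal I+1)$, it follows that $\mathbb P[\log\xi_{i^*}>z]\le1/16$. A change of measure and the Cauchy–Schwarz inequality give
$$
\frac38\le\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal A}\,\frac1n\sum_i\xi_i\mathbf 1\{\xi_i\le e^z\}\Big]\le\sqrt{\frac{1+e^z/n}{8M}} .
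$$
Since $M\ge8$, this implies $e^z\ge nM\ge e^{\gamma/2}$. As $\gamma>64$, we obtain $\mathcal I\ge\gamma/64$. With (13),
$$
w\ge c\,Bs/g.\tag{14}
$$

### D.4 Completion of the Proof

Apply (14) to three choices of parameters.

- For the smallest $\Delta$ in (11) and $m=1$, bound (ii) gives $w\ge cs$.
- For $m=1$, bound (iii) gives $w\ge cBs/\sqrt j$.
- For the largest $\Delta$ in (11) and $m=\min\{\max(q,1),\Delta/2\}$, bound (i) gives $w\ge cBs\min\{j,q,r\}/j$.

Also $w\ge j$, and $h_q(j)\le\sqrt j+\min\{j,q,r\}$. Adding these bounds gives $w\ge cR(q,k)$, and $w\le3\tau$ proves the first claim of (b). The streams used have depth at most $m$, so the same proof gives the lower bound in (c).

It remains to treat conditionally constrained streams when $B\le\epsilon^2D$. The streams with $m=1$ are products, so only the third choice needs modification. The largest $\Delta$ in (11) now satisfies $\Delta\ge2B$ and $\theta\ge1/3$. Take $m=\min\{\max(q,1),\lfloor\Delta/72\rfloor\}$, and replace $\Delta/4$ by $\Delta/8$ in $\mathcal G$. The bound on $\mathbb Q[\mathcal G^c]$ still holds, because $\Delta^2/3072\ge\gamma$.

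We use the identity
$$
P_m=\frac1mP_{m-1}\Big(I-\sum_{t<m}(t\,m)\Big)P_{m-1}.
$$
It shows that, given any outcome of a measurement on the other particles of a $U$-packet, the remaining particle has a state proportional to $\sqrt{W_U}(I_\Delta-\Gamma)\sqrt{W_U}$, with $0\le\Gamma\le I$ and $\operatorname{Tr}\Gamma<m$. This state is within $3m/\Delta\le\theta/8$ of $W_U/\Delta$ in trace norm. The conditional means are therefore at most $\eta(\theta/8+\theta/8-\theta/4)=0$ before the change. After the change, the conditional mean of $O_{U_{i^*}}$ is at least $\eta(\theta-\theta/8-\theta/4)\ge\epsilon$. The streams are thus conditionally constrained, and the third bound changes only by a constant factor. ∎
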